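# Target-Control Capacity of Cutsets in an Undirected Network Consensus Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of target nodes that can be controlled through a vertex cutset is studied, for undirected (reversible) consensus networks. The constraints are a horizon $k_f\to\infty$, an energy budget $E\ge1$, and a bound $e^K$ on the ratio of source influence to target influence, with $K+\log E\le k_f^{o(1)}$. For networks with self-weights at least $1/2$, the largest number of targets is found asymptotically, including its leading constant, and is attained by trees. For fixed $E$ and $K\gg\log k_f$, it is $(1+o(1))\sqrt{2K}(\log k_f)^{3/2}/(3\pi)$ per cutset node, whereas symmetrization gives a bound linear in $K$. Without the self-weight condition the number asymptotically doubles, provided that $K\le(\log k_f)^{3-\epsilon}$ for a fixed $\epsilon>0$.

## 1 Introduction

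Steering every node of a large network from a few inputs often takes prohibitive energy [2, 3, 4]. This has motivated *target control*, in which only selected nodes are steered [5]. Roy and Xue [1] studied target control of consensus networks through principal submatrices of the controllability Gramian. They showed that a cutset between the sources and the targets bounds the entries and the largest eigenvalue of the submatrix, and hence the energy of the cheapest goal. Whether every goal is affordable depends instead on the smallest eigenvalue. We ask how far their cutset principle can be extended to this end of the spectrum.

The answer depends on how unequal the nodes' influences on the consensus value are. Directional bias is known to ease control [6], and existing bounds account for it by a multiplicative factor. The factor is the squared condition number of the eigenvector matrix in Pasqualetti, Zampieri and Bullo [2], and the ratio of extreme centralities in Bof, Baggio and Zampieri [3]. Both bounds concern full-state control and need spectral information.

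For symmetric dynamics, bounds that need no spectral gap follow from Olshevsky [4] and from the Krylov-matrix estimates of Beckermann and Townsend [7]. The best earlier bound that we know for our problem comes from symmetrizing the network and applying [7]. For one source it allows $O(\log k_f\,(K+\log(k_fE)))$ targets, where $k_f$ is the horizon, $E$ is the energy budget, and $e^K$ bounds the influence ratio.

Here we find the true dependence on $K$. Define

$$\rho_K(\eta)=\inf_{0<\phi\le\pi/2}\frac{\eta+K(1-\cos\phi)}{2\pi\phi},\qquad \mathcal I=\int_{\log E}^{\log(k_fE)}\rho_K(\eta)\,d\eta. \tag{1}$$

Our results concern undirected networks with a separating cutset of $c$ nodes, and any number of nodes and sources. The first two assume $k_f\to\infty$, $E\ge1$, $K\ge0$ and $K+\log E\le k_f^{o(1)}$.

1. If self-weights are at least $1/2$, the largest possible number of controlled targets is $(1+o(1))c\,\mathcal I$.
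2. With arbitrary self-weights it is $(2+o(1))c\,\mathcal I$, provided that $K\le(\log k_f)^{3-\epsilon}$. For much larger $K$ this formula fails, and we find the answer only to within logarithmic factors (for $E\ge17$).
3. With self-weights at least $1/2$, controlling $r\to\infty$ targets per cutset node in time and energy $\exp(r^{o(1)})$ requires an influence ratio of $\exp(r^{2-o(1)})$. The exponent $2$ is optimal. Symmetrization gives the exponent $1$.

Several ideas are borrowed. The upper bound uses the $\ell^q$ sector inequality of Liskevich and Perelmuter [8] (see [9] for its signed form), and interpolation in the style of sinc approximation [10]. The construction uses the observation in [1] that responses behind a cutset are averages of delayed responses on it. A related square-root-logarithmic effect is known for the spread of a single hitting time, from the trees of Norris, Peres and Zhai [11] and the variance inequality of Chiclana [12].

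Section 2 gives the model, and Section 3 defines the capacity. Section 4 proves the bounds and constructs extremal networks. Section 5 treats two examples.

## 2 Model

We use the model of [1]:

$$\mathbf x[k+1]=A\mathbf x[k]+B\mathbf u[k],\qquad \mathbf y[k]=C\mathbf x[k],\qquad \mathbf x[0]=0 .$$

The $n\times n$ matrix $A=[a_{ij}]$ is row-stochastic, irreducible and aperiodic. The columns of $B$ are the indicators of a set $\mathcal S$ of sources. The rows of $C$ are the indicators of a set $\mathcal T$ of $p$ targets.

Let $\mathbf w>0$ satisfy $\mathbf w^TA=\mathbf w^T$. The entry $w_i$ is proportional to the influence of node $i$ on the consensus value. The *influence ratio* is

$$\kappa=\max_{i\in\mathcal S}w_i\Big/\min_{l\in\mathcal T}w_l .$$

All models considered are *undirected*, meaning that $w_ia_{ij}=w_ja_{ji}$. Equivalently, $A$ is obtained by normalizing the rows of a symmetric weight matrix. Its spectrum then lies in $[-1,1]$. The model is *lazy* if $a_{ii}\ge1/2$ for all $i$, in which case the spectrum lies in $[0,1]$.

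A node set $\mathcal C$ is a *separating cutset* if it meets every path from a source to a target, endpoints included. In particular, $\mathcal S$ is a separating cutset.

## 3 Preliminaries: Target Control and the Gramian

The Gramian submatrix of the targets is

$$W=W(\mathcal T,k_f)=\sum_{k=0}^{k_f-1}(CA^kB)(CA^kB)^T,$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Every unit-norm goal can be reached at time $k_f$ with energy $\sum_k\|\mathbf u[k]\|^2\le E$ if and only if $\lambda_p\ge1/E$ [1, Lemma 1].

**Definition 1.** The *cutset capacity* $P=P(c,k_f,E,K)$ is the supremum of $p$ over undirected models that have a separating cutset of at most $c$ nodes, $\kappa\le e^K$, and $\lambda_p\ge1/E$. The same supremum over lazy models is $P_{\rm lazy}$.

Logarithms are natural, and we write

$$L=\log k_f,\quad \Lambda=\log(k_fE),\quad Q=K+\Lambda,\quad \ell=\log Q,\quad \Delta=\sqrt{\ell L}.$$

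Our asymptotic regime is

$$k_f\to\infty,\qquad E\ge1,\qquad K\ge0,\qquad \ell=o(L). \tag{R}$$

Under (R) we have $\ell\ll\Delta\ll L$, so $e^\Delta$ eventually exceeds every fixed power of $Q$. Inequalities under (R) are meant for large $k_f$. Error terms are uniform in $c$ and in the network. We abbreviate $\rho=\rho_K$, and $\|\cdot\|$ is the Euclidean, Frobenius or $L^2$ norm.

**Lemma 1.** *The function $\rho$ has the following properties.*

1. *It is concave and nondecreasing, with $\rho(0)=0$ and $\eta/\pi^2\le\rho(\eta)\le(\eta+K)/\pi^2$. Up to absolute constant factors, it equals $\eta+\sqrt{K\eta}$.*
2. *For $\eta>0$, the infimum in (1) is attained at an angle $\phi\ge\min(\pi/2,\sqrt{2\eta/K})$. This angle is $\pi/2$ if $\eta\ge(\pi/2-1)K$. Otherwise $\eta=K(\phi\sin\phi+\cos\phi-1)$ and $\rho(\eta)=K\sin\phi/(2\pi)$.*
3. *Under (R), $L\rho(\Lambda)/2\le\mathcal I\le L\rho(\Lambda)$. Also $\Delta\sum_b\rho(\log E+b\Delta)=(1+o(1))\mathcal I$, when $b\ge0$ runs over the integers from $O(1)$ to $L/\Delta+O(1)$.*

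*Proof.* Item 1 follows because $\rho$ is an infimum of increasing affine functions, and $2\phi^2/\pi^2\le1-\cos\phi\le\phi^2/2$.

For Item 2, the derivative in $\phi$ has the sign of $K(\phi\sin\phi+\cos\phi-1)-\eta$. The bracket increases from $0$ to $\pi/2-1$ and is at most $\phi^2/2$.

For Item 3, concavity gives $\rho(\eta)\ge\eta\rho(\Lambda)/\Lambda$ for $\eta\le\Lambda$, and $\rho(2\Lambda)\le2\rho(\Lambda)$. This yields the bounds on $\mathcal I$. By monotonicity, the sum differs from $\mathcal I$ by $O(\Delta\rho(\Lambda))=o(\mathcal I)$. ∎

The next lemma counts the zeros needed to make an analytic function small.

**Lemma 2.** *Let $a<b$, $0<\sigma\le\pi/2$, $\eta\ge20$, and $d=1+4\log\eta$. Let $\mathcal R$ be the rectangle $a-d\le\operatorname{Re}v\le b+d$, $|\operatorname{Im}v|\le\pi/2+\sigma$. There is a set of at most $(b-a+2d)\eta/(2\pi\sigma)$ points of $\mathcal R$, on the lines $\operatorname{Im}v=\pm\pi/2$, with the following property. If a matrix function $F$ is analytic near $\mathcal R$ and vanishes at these points, then*

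$$\|F(v)\|\le60\,e^{-\eta/2}\max_{\mathcal R}\|F\|\qquad\text{for } a\le\operatorname{Re}v\le b,\ \ |\operatorname{Im}v|\le\pi/2 .$$

*Proof.* Write $v=x+iy$, and set $\mu=\eta/(4\sigma)$ and $\chi(v)=1-\cos(2\mu v)/\cosh(\pi\mu)$. The zeros of $\chi$ are simple and form the set $(\pi/\mu)\mathbb Z\pm i\pi/2$. Since $\pi/\mu\le1$, each vertical side of $\mathcal R$ can be moved inward by at most $1$ to a line where $\cos2\mu x=-1$. Choose the zeros in this smaller rectangle. Their number is $2\mu/\pi$ times its width.

On its vertical sides $|\chi|\ge1$. On its horizontal sides,

$$|\chi|\ge\frac{\sinh(\pi\mu+\eta/2)}{\cosh\pi\mu}-1\ge\sinh(\eta/2)-1\ge e^{\eta/2}/4 .$$

The harmonic function $h=(e^{(x-b)/4}+e^{(a-x)/4})\cos(y/4)$ is positive on the rectangle and at least $\eta/2$ on its vertical sides. Hence

$$\log\|F/\chi\|\le\log\big(4\max_{\mathcal R}\|F\|\big)-\eta/2+h$$

on the boundary. The left side is subharmonic, so the inequality also holds inside. In the stated region $h\le2$ and $|\chi|\le2$, and $8e^2<60$. ∎

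## 4 Main Results

We begin with the transfer matrix $H(z)=C(zI-A)^{-1}B$, which is analytic off the spectrum of $A$, including at infinity. For $0<\phi\le\pi/2$, let $\Sigma_\phi$ be the closed sector $|\arg\zeta|\le\pi/2-\phi$, with its vertex. Set

$$\Omega_\phi=\{\omega:\ 1-\omega\in\Sigma_\phi,\ 1+\omega\in\Sigma_\phi\},\qquad \Omega_\phi^{\rm lazy}=\Omega_\phi\cap\{|\omega-\tfrac12|\le\tfrac12\}.$$

**Theorem 1.** *Consider an undirected model with $\kappa\le e^K$ and a separating cutset $\mathcal C$ of at most $c$ nodes.*

1. *$H(z)$ has rank at most $c$ for every $z$ off the spectrum.*
2. *For $0<\phi\le\pi/2$ and $z\notin\Omega_\phi$,*
$$\|H(z)\|^2\le p\,e^{K(1-\cos\phi)}\big/\operatorname{dist}(z,\Omega_\phi)^2 .$$
*For lazy models, $\Omega_\phi$ may be replaced by $\Omega_\phi^{\rm lazy}$.*

*Proof of Item 1.* Let $\mathcal V$ consist of the nodes outside $\mathcal C$ that cannot be reached from a source while avoiding $\mathcal C$. It contains no source. Its neighbors and all targets lie in $\mathcal V\cup\mathcal C$. The row blocks of $X=(zI-A)^{-1}B$ therefore satisfy $(zI-A_{\mathcal{VV}})X_{\mathcal V}=A_{\mathcal{VC}}X_{\mathcal C}$. For $|z|>1$, every row of $H$ is thus a combination of rows of $X_{\mathcal C}$. The minors of $H$ of order $c+1$ are rational functions, so they vanish identically.

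*Proof of Item 2.* Let $q=2/(1-\cos\phi)\ge2$. For complex $x$, put $x^*=\bar x|x|^{q-2}$. We first verify the sector inequality of [8], namely $(a-b)(a^*-b^*)\in\Sigma_\phi$. Along $x=b+t(a-b)$,

$$(a-b)\frac{dx^*}{dt}=\frac q2|x|^{q-2}|a-b|^2\big(1+e^{i\vartheta(t)}\cos\phi\big)$$

for some real $\vartheta(t)$. This lies in the convex cone $\Sigma_\phi$, and so does its integral over $[0,1]$.

Now use the norm $\|\mathbf x\|_q^q=\sum_iw_i|x_i|^q$. For $\|\mathbf x\|_q=1$, let $\omega=\sum_iw_i(A\mathbf x)_ix_i^*$. Because the model is undirected,

$$1\mp\omega=\tfrac12\sum_{i,j}w_ia_{ij}(x_i\mp x_j)(x_i^*\mp x_j^*)\in\Sigma_\phi .$$

Thus $\omega\in\Omega_\phi$. In the lazy case $2A-I$ is stochastic and preserves $\mathbf w$. It is therefore a contraction in this norm, and $|2\omega-1|\le1$.

Hölder's inequality gives $\|(zI-A)\mathbf x\|_q\ge|z-\omega|$. Hence the resolvent has norm at most the reciprocal of the stated distance. Since $q\ge2$, a Euclidean unit vector $\mathbf u$ has $\|B\mathbf u\|_q\le\max_{\mathcal S}w_i^{1/q}$. Each entry of $H(z)\mathbf u$, and hence the norm of each row of $H(z)$, is therefore bounded by $\kappa^{1/q}$ divided by the distance. Square and sum over the rows. ∎

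The choice $\phi=\pi/2$ is symmetrization, and costs the full factor $\kappa$. The limit $\phi\to0$ is the averaging property used in [1], which costs nothing but gives no information inside the unit disk. Intermediate angles lead to the following eigenvalue bound.

**Theorem 2.** *Under (R), the models of Theorem 1 satisfy*

$$\sum_{j>cZ}\lambda_j\le p\,e^{-\Delta/2}/E,$$

*for an integer $Z\le(2+o(1))\mathcal I+O(K\ell)$. For lazy models one can take $Z\le(1+o(1))\mathcal I$.*

*Proof.* We will choose $Z$ points $z_j$. Let $\Pi$ be the orthogonal projection of $\mathbb C^p$ onto the orthogonal complement of the columns of all the $H(z_j)$. Then $\Pi H$ vanishes at each $z_j$. By Theorem 1, $\operatorname{rank}\Pi\ge p-cZ$.

Put $s=(z-1)/(z+1)=e^v$. As a function of $v$, the matrix $H$ is analytic for $|\operatorname{Im}v|<\pi$. On the circle $|z|=1+1/k_f$, we have $|\arg s|<\pi/2$ and $|\log|s||\le\log(2k_f+1)$. We will arrange that on this circle

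$$\|\Pi H(z)\|^2\le p\,Q^{O(1)}e^{-\Delta}E^{-1}\max(|s|,|s|^{-1}). \tag{2}$$

The last factor is at most $3/|z-1|+3/|z+1|$, whose mean over the circle is $O(L)$. Parseval's identity for $H=\sum_kCA^kBz^{-k-1}$ bounds $\operatorname{tr}(\Pi W\Pi)$ by $e^2$ times the mean of $\|\Pi H\|^2$. This trace is at least $\sum_{j>cZ}\lambda_j$, so (2) proves the theorem. We treat three ranges of $|s|$.

*Range 1: $|s|\le Q^{-7}$.* Cover this part of the circle by the windows

$$7\ell+(b-1)\Delta\le-\operatorname{Re}v\le7\ell+b\Delta,\qquad 1\le b\le\lceil L/\Delta\rceil .$$

For window $b$, put $\eta_b=\log E+(b+1)\Delta$ and let $\phi$ attain $\rho(\eta_b)$. By Lemma 1, $\phi\ge Q^{-1/2}$. Take the points of Lemma 2 with $\sigma=\phi-2/Q$ and $\eta=\eta_b+K(1-\cos\phi)$. Since $\eta\le2Q$, we have $d\le5\ell$, so $|s|\le Q^{-2}$ on $\mathcal R$.

On $\mathcal R$, the number $z-1=2s/(1-s)$ has modulus at least $|s|$, and $|\arg(z-1)|\le\pi/2+\phi-1/Q$. Thus $\operatorname{dist}(z,\Omega_\phi)\ge|s|\sin(1/Q)$. Theorem 1 and Lemma 2, applied to $F=s\Pi H$, give

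$$\|s\Pi H\|^2\le p\,Q^{O(1)}e^{-\eta_b}$$

on the part of the circle in the window. There $e^{-b\Delta}\le Q^7|s|$, so (2) follows. The number of points used is at most

$$(1+O(Q^{-1/2}))\sum_b(\Delta+10\ell)\rho(\eta_b)=(1+o(1))\mathcal I .$$

*Range 2: $Q^{-7}\le|s|\le Q^7$.* For general models take $\phi=\pi/2$ and $\Omega=\Omega_\phi=[-1,1]$. For lazy models let $\phi$ attain $\rho(\Lambda)$, and take $\Omega=\Omega_\phi^{\rm lazy}$. In both cases,

$$\Big|\arg\frac{1+\omega}{1-\omega}\Big|\le\frac\pi2-\frac\phi2\qquad\text{for }\omega\in\Omega\setminus\{\pm1\}.$$

This is clear in the first case. In the second, $\zeta=1/(1-\omega)$ lies in $\Sigma_\phi$ and has real part at least $1$. The quotient equals $2\zeta-1$, and

$$|\operatorname{Im}(2\zeta-1)|\le2\cot\phi\,\operatorname{Re}\zeta\le\cot(\phi/2)\operatorname{Re}(2\zeta-1).$$

Now write

$$z-\omega=\frac{(1-\omega)+s(1+\omega)}{1-s}.$$

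For $|\arg s|\le\pi/2+\phi/4$, the two terms in the numerator make an angle of at most $\pi-\phi/4$. Therefore

$$\operatorname{dist}(z,\Omega)\ge\sin(\phi/4)\min(1,|s|)/(1+|s|).$$

Apply Lemma 2 to $F=\Pi H$ on $[-7\ell,7\ell]$, with $\sigma=\phi/4$ and $\eta=\Lambda+K(1-\cos\phi)$. The distance is at least $Q^{-O(1)}$ on $\mathcal R$. We obtain $\|\Pi H\|^2\le pQ^{O(1)}e^{-\Lambda}$, which implies (2). The number of points is $O(Q\ell)=O(K\ell)+o(\mathcal I)$ in general, and $O(\ell\rho(\Lambda))=o(\mathcal I)$ for lazy models.

*Range 3: $|s|\ge Q^7$.* The map $z\mapsto-z$ inverts $s$ and preserves $\Omega_\phi$. For general models we repeat the argument of Range 1, using another $(1+o(1))\mathcal I$ points.

For lazy models, note that this range lies in the disk $|z+1|\le1/20$. Choose $\lceil\Lambda\rceil$ distinct points in that disk. On the larger disk $|z+1|\le1/2$, we have $|z-\frac12|\ge1$. The nonnegative matrix $A-\frac12I$ has row sums $\frac12$, so the resolvent has absolute row sums at most $2$. Thus $\|H\|^2\le4p$ there. Divide $\Pi H$ by the monic polynomial vanishing at the chosen points, and apply the maximum principle. On the smaller disk this gives $\|\Pi H\|^2\le4p\,(0.1/0.45)^{2\Lambda}$, which implies (2). Finally, $\Lambda=o(\mathcal I)$. ∎

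We next show that the constant in Theorem 2 is attained. The targets will sit on weakly biased paths that run at different speeds. Changing a path's speed translates the logarithm of its hitting time, so we need a lower bound on the Fourier transform of that logarithm.

**Theorem 3.** *Let $N\ge6$ be an integer, $1\le K'\le N$, and $\gamma=e^{-K'/N}$. A continuous-time walk on the integers starts at $N$, steps down at rate $1$, and steps up at rate $\gamma$. Let $Y$ be its hitting time of $0$.*

1. *$\mathbb P(Y\le1)\le e^{-N}$ and $\mathbb P(Y>N^3)\le e^{K'/2-N/16}$. A level $N'>N$ is visited before time $Y$ with probability at most $\gamma^{N'-N}$.*
2. *There is an absolute constant $c_0>0$ such that $|\mathbb E\,Y^{i\xi}|^2\ge c_0e^{-\eta}/N$ for all $\eta\ge0$ and real $\xi$ with $|\xi|\le\min(\sqrt N,\pi\rho_{K'}(\eta))$.*

*Proof of Item 1.* Making $N$ downward steps by time $1$ has probability at most $1/N!\le e^{-N}$. For the unstopped walk $X_t$,

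$$\mathbb P(Y>t)\le\mathbb E\,\gamma^{-X_t/2}=e^{K'/2-(1-\sqrt\gamma)^2t},$$

and $1-\sqrt\gamma\ge1/(4N)$. The last claim follows from the nonnegative martingale $\gamma^{-X_t}$.

*Proof of Item 2.* We may assume $\xi>0$. Put $a=i\xi$. First-step analysis gives $\mathbb E\,e^{-sY}=\zeta^N$, where $s=(1-\zeta)(1-\gamma\zeta)/\zeta$ and $0<\zeta<1$. If $U$ is an independent standard exponential variable, this says that $\mathbb P(U/Y>s)=\zeta^N$. Computing $\mathbb E(U/Y)^a$ in two ways,

$$\Gamma(1+a)\,\mathbb E\,Y^{-a}=N\int_0^1\zeta^{N-1-a}(1-\zeta)^a(1-\gamma\zeta)^a\,d\zeta .$$

By Euler's integral [13, 15.6.1], the right side is $\Gamma(1+a)\Gamma(N-a)\Gamma(N)^{-1}\,{}_2F_1(-a,N-a;N+1;\gamma)$. Pfaff's transformation [13, 15.8.1] then gives

$$\mathbb E\,Y^{-a}=\frac{\Gamma(N-a)}{\Gamma(N)}(1-\gamma)^aF_a\Big(\frac\gamma{1-\gamma}\Big),\qquad F_a(v)={}_2F_1(-a,1+a;N+1;-v).$$

Here $|(1-\gamma)^a|=1$ and $|\Gamma(N-a)/\Gamma(N)|^2=\prod_{k\ge N}(1+\xi^2/k^2)^{-1}\ge e^{-2}$. It remains to bound $|F_a|$.

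The Taylor coefficients $f_k(a)$ of $F_a$ satisfy

$$f_k(a)=\frac{(a-k+1)(a+k)}{k(N+k)}f_{k-1}(a),\qquad f_k(-a)=\frac{a-k}{a+k}f_k(a).$$

Comparing coefficients and continuing analytically to all $v>0$, we get

$$2v(1+v)F_a'+(N-a-2av)F_a=(N-a)F_{-a}.$$

Since $F_{-a}=\overline{F_a}$, the function $y(t)=e^{-Nt}F_a(1/(e^{2t}-1))$ solves

$$y'=-i\xi\coth t\;y-(N-i\xi)\bar y\qquad(t>0).$$

This system is linear over the reals, and $e^{Nt}y\to1$ as $t\to\infty$. Hence $y$ never vanishes. Put $R=|y|$. The quantity to be bounded is $e^{Nt_0}R(t_0)$, where $t_0=K'/(2N)$.

Write $N-i\xi=De^{-i\beta}$ with $D>0$ and $0<\beta<\pi/2$. Let $\theta=\beta+2\arg y$, chosen continuously with $\theta(\infty)=\beta$. Set $J=R^2(\xi\coth t-D\sin\theta)$. The differential equation gives

$$R'=-DR\cos\theta,\qquad \theta'=-2J/R^2,\qquad J'=-\xi R^2/\sinh^2t .$$

Since $J(\infty)=0$, we have $J>0$, and hence $\theta>\beta$. For $t\ge t_1:=\xi/N$,

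$$D\sin\theta<\xi\coth t<\sqrt{\xi^2+\xi^2/t^2}\le D .$$

So $\theta$ stays in $(0,\pi/2)$ for these $t$, and $D\cos\theta\ge\sqrt{N^2-\xi^2/t^2}$. Integrating from infinity yields

$$e^{Nt}R(t)\ge e^{-\Phi(Nt)}\quad(t\ge t_1),\qquad \Phi(x)=\int_x^\infty\Big(1-\sqrt{(1-\xi^2/r^2)_+}\Big)dr . \tag{3}$$

Suppose now that $t_0<t_1$, so that $\xi>1/2$. On $[t_1,t_1+1/D]$ we have $R\ge R(t_1)/e$ and $\sinh t\le6\xi/N$. Also $D\le2N$ and $\coth t_0\le1+2N$. Therefore

$$7\xi N\,R(t_0)^2\ge J(t_0)\ge\int_{t_1}^{t_1+1/D}\frac{\xi R^2}{\sinh^2t}\,dt\ge\frac{N\,R(t_1)^2}{72e^2\xi}.$$

As $\xi^2\le N$, this gives $R(t_0)^2\ge c_1R(t_1)^2/N$ for an absolute constant $0<c_1<1$. Moreover $\Phi(Nt_0)-\Phi(Nt_1)=N(t_1-t_0)$. Together with (3), we obtain in either case

$$e^{2Nt_0}R(t_0)^2\ge c_1e^{-2\Phi(K'/2)}/N .$$

Finally, let $\phi_0=\arcsin\min(1,2\xi/K')$. The substitution $r=\xi/\sin\phi$ for $r\ge\xi$ shows that

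$$2\Phi(K'/2)=2\xi\phi_0-K'(1-\cos\phi_0).$$

This is at most $\eta$, because $\xi\le\pi\rho_{K'}(\eta)$. ∎

The expression $K(1-\cos\phi)$ from the sector inequality has reappeared in the hitting time. This is why the following construction matches Theorem 2.

**Theorem 4.** *Under (R), for every $c\ge1$ there are undirected models on trees (with self-loops) that have $c$ sources, $\kappa\le e^K$, $\lambda_p\ge1/E$, and*

1. *$p\ge(1-o(1))c\,\mathcal I$, with the model lazy;*
2. *$p\ge(2-o(1))c\,\mathcal I$, without the laziness requirement.*

*Proof of Item 1.* We first construct a single-source model with $W(\mathcal T,k')\succeq(2/E)I$, where $k'=\lfloor k_f/2\rfloor$.

*Step 1: a space of waveforms.* Apply Theorem 3 with $N=\lceil Q^2\rceil$ and $K'=K+1$. Let $\nu$ be the law of $\log Y$ restricted to $[0,7\ell]$, without renormalization. The omitted mass is at most $2e^{-2\Lambda}$. For $0\le\eta\le\Lambda$ we have $\pi\rho(\eta)\le Q$ and $\rho\le\rho_{K'}$. Hence

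$$\Big|\int e^{i\xi x}d\nu(x)\Big|\ge Q^{-2}e^{-\eta/2}\qquad\text{for }|\xi|\le\pi\rho(\eta). \tag{4}$$

For $2\le b\le\lfloor L/\Delta\rfloor-2$, put $\rho_b=\rho(\log E+(b-1)\Delta)$. These numbers tend to infinity uniformly. Let $V_b$ be the real span of the first $\lfloor(\rho_b-1)(\Delta-7\ell)\rfloor$ Dirichlet sine functions on $[b\Delta,(b+1)\Delta-7\ell]$, extended by zero. By Lemma 1, the space $V=\bigoplus_bV_b$ has dimension $r=(1-o(1))\mathcal I$, and $r\le Q^2$. For $\psi\in V$, define

$$\Psi(x)=\int\psi(x+x')\,d\nu(x'),\qquad \mathcal D(\psi)=\int\psi'(x)^2e^{-x}dx .$$

If $\psi\in V_b$, then $\|\psi'\|\le\pi(\rho_b-1)\|\psi\|$. By Chebyshev's inequality, the band $|\xi|\le\pi\rho_b$ carries at least a fraction $1-(1-1/\rho_b)^2\ge1/Q$ of the Fourier energy of $\psi$. So (4) and Plancherel's theorem give

$$\|\Psi\|^2\ge Q^{-5}E^{-1}e^{-(b-1)\Delta}\|\psi\|^2,\qquad\text{while}\qquad \mathcal D(\psi)\le Q^2e^{-b\Delta}\|\psi\|^2 .$$

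Such a $\Psi$ is supported in $[b\Delta-7\ell,(b+1)\Delta-7\ell]\subset[\Delta,L]$. These intervals have disjoint interiors. Summing over $b$,

$$\|\Psi\|^2\ge Q^{-7}e^\Delta\,\mathcal D(\psi)/E\qquad\text{for all }\psi\in V .$$

In particular, the functions $\Psi$ form an $r$-dimensional space of continuous functions. Take a basis $\Psi_1,\dots,\Psi_r$, and choose $\alpha_1,\dots,\alpha_r\in[\Delta,L]$ to maximize $|\det[\Psi_i(\alpha_j)]|$ (Fekete points). Cramer's rule gives $\sup|\Psi|\le\sum_j|\Psi(\alpha_j)|$. Since $rL\le Q^3$,

$$\sum_j\Psi(\alpha_j)^2\ge Q^{-10}e^\Delta\,\mathcal D(\psi)/E . \tag{5}$$

*Step 2: the network.* Attach $r$ paths to a source node $0$. Path $j$ has nodes $(j,1),\dots,(j,N')$, where $N'=N+\lceil2\Lambda N/K'\rceil$. Its target is $(j,N)$. Each node of path $j$ gives weight $e^{-\alpha_j}$ to its neighbor toward the source, and weight $\gamma e^{-\alpha_j}$ to its other neighbor, if there is one. Set

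$$w_{(j,i)}=\gamma^{i-N},\qquad w_0=e^K/2,\qquad a_{0,(j,1)}=2e\gamma\,e^{-\alpha_j}.$$

All remaining weight goes on self-loops. Then $w_ia_{il}=w_la_{li}$ for all nodes $i,l$, and $\kappa=e^K/2$. Since $re^{-\Delta}\to0$, all self-weights are at least $3/4$. Also $\sum_iw_i/w_0\le1+4erN\le Q^5$.

*Step 3: control in continuous time.* Consider $\dot{\mathbf x}=(A-I)\mathbf x+Bu$ on $[0,T]$, where $T=k_fe^{-\Delta}$ and $\mathbf x(0)=0$. For $\psi\in V$, the function $f(t)=\psi(\log t)$ is supported in $[1,T]$, and $\int f'^2=\mathcal D(\psi)$. Choose $u$ so that $x_0(t)=f(T-t)$, and set $x_0=0$ at negative times. The other states are then

$$x_i(t)=\mathbb E\,x_0(t-\tau_i),$$

where $\tau_i$ is the hitting time of $0$ from $i$ for the chain with generator $A-I$. Thus $\|\dot x_i\|\le\|\dot x_0\|$ in $L^2[0,T]$. Multiplying the dynamics by $\mathbf w^T$ gives $w_0u=\mathbf w^T\dot{\mathbf x}$, so

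$$\|u\|^2\le Q^{10}\mathcal D(\psi).$$

The hitting time from target $j$ can be coupled to equal $e^{\alpha_j}Y$, except with probability at most $\gamma^{N'-N}\le e^{-2\Lambda}$. The final target state $y_j=\mathbb E f(\tau_{(j,N)})$ therefore satisfies

$$|y_j-\Psi(\alpha_j)|\le4e^{-2\Lambda}\sup|f|\le4e^{-2\Lambda}\sqrt{k_f\mathcal D(\psi)} .$$

The squares of these errors sum to at most $\mathcal D(\psi)/E$. By (5), $\|\mathbf y\|^2\ge Q^{-11}e^\Delta\mathcal D(\psi)/E$. So $\psi\mapsto\mathbf y$ is a linear bijection from $V$ onto $\mathbb R^r$, and every unit goal is reached with energy at most $Q^{21}e^{-\Delta}E\le E/3$.

*Step 4: return to discrete time.* Fix a unit vector $\mathbf y$. Let $g_k=\mathbf y^TCA^kB$, so that $g_k^2\le r$, and let

$$g(t)=\mathbf y^TCe^{t(A-I)}B=\sum_ke^{-t}\frac{t^k}{k!}g_k .$$

The input that reaches $\mathbf y$ has $\int_0^Tg(T-t)u(t)\,dt=1$. The Cauchy–Schwarz and Jensen inequalities, with the Poisson tail bound, now give

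$$\frac3E\le\int_0^Tg^2\le\sum_kg_k^2\int_0^Te^{-t}\frac{t^k}{k!}\,dt\le\sum_{k<k'}g_k^2+rT\Big(\frac{eT}{k'}\Big)^{k'} .$$

The last term is at most $rk_fe^{-k'}\le1/E$, by (R). Thus $W(\mathcal T,k')\succeq(2/E)I$.

For general $c$, take $c$ copies. Join their sources in a path by symmetric edges, whose weights are taken from the self-loops. This preserves $\mathbf w$. By continuity, sufficiently small edge weights leave $\lambda_p\ge1/E$.

*Proof of Item 2.* Start from the single-source tree. Subdivide each edge $\{i,l\}$, giving both halves the symmetric weight $2w_ia_{il}$. Replace the self-loop at $i$ by an edge to a new leaf $i'$, of weight $w_i(2a_{ii}-1)\ge w_i/2$. Let $\tilde A$ be the row-normalized matrix. An original node $i$ still has total weight $w_i$, and $\tilde A^2$ restricted to the original nodes is $A$.

For each old target $l$, make both $l$ and $l'$ targets. Then $\kappa\le e^K$, and

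$$(\tilde A^{2k})_{l0}=(\tilde A^{2k+1})_{l'0}=(A^k)_{l0}.$$

The responses at times of the opposite parity vanish. The new Gramian submatrix at horizon $2k'\le k_f$ therefore consists of two diagonal blocks equal to $W(\mathcal T,k')$. Replace $\tilde A$ by $(1-\delta)\tilde A+\delta I$ with $\delta>0$ small, which makes it aperiodic, and join $c$ copies as before. ∎

The two directions combine to give the capacity.

**Theorem 5.** *Under (R):*

1. *$P_{\rm lazy}=(1+o(1))\,c\,\mathcal I$.*
2. *$(2-o(1))\,c\,\mathcal I\le P\le(2+o(1))\,c\,\mathcal I+O(cK\ell)$.*
3. *$P=(2+o(1))\,c\,\mathcal I$ if $K\ell^2=o(L^2\Lambda)$. This holds whenever $K\le L^{3-\epsilon}$ for a fixed $\epsilon>0$.*

*Proof.* If $\lambda_p\ge1/E$, Theorem 2 gives $p-cZ\le pe^{-\Delta/2}$. This proves the upper bounds, and Theorem 4 gives the lower bounds. By Lemma 1, $K\ell/\mathcal I=O(\sqrt{K\ell^2/(L^2\Lambda)})$, which gives the first claim of Item 3. Its condition follows from (R) when $K\le\Lambda$. When $\Lambda<K\le L^{3-\epsilon}$, it follows from $\ell=O(\log L)$. ∎

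**Corollary 1.** *Assume (R), with $E$ fixed. Then*

$$\frac{P_{\rm lazy}}c\sim\frac{(L+K)^2}{2\pi^2}-\frac{K^2}{16}\quad\text{if }\Big(\frac\pi2-1\Big)K\le L,\qquad\quad \frac{P_{\rm lazy}}c\sim\frac{\sqrt{2K}\,L^{3/2}}{3\pi}\quad\text{if }\frac KL\to\infty .$$

*Proof.* Here $\mathcal I\sim\int_0^L\rho$. By Item 2 of Lemma 1, the integral up to $(\pi/2-1)K$ is

$$\frac{K^2}{2\pi}\int_0^{\pi/2}\phi\sin\phi\cos\phi\,d\phi=\frac{K^2}{16},$$

and beyond that point $\rho=(\eta+K)/\pi^2$. If $K/L\to\infty$, the minimizing angle tends to zero uniformly for $0<\eta\le L$, so $\rho(\eta)\sim\sqrt{2K\eta}/(2\pi)$. ∎

**Corollary 2.** *Consider lazy undirected models with $p$ targets, a separating cutset of $c$ nodes, and $r=p/c\to\infty$. If $k_f$ and $1/\lambda_p$ are at most $\exp(r^{o(1)})$, then $\log\kappa\ge r^{2-o(1)}$. Conversely, there are such models with $\lambda_p\ge1$, $k_f=\lceil\exp(\log^2r)\rceil$ and $\log\kappa\le r^2$.*

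*Proof.* Suppose that $\log\kappa\le K=r^{2-\epsilon}$ along a subsequence, with $0<\epsilon<1$. Take $E=\max(1,1/\lambda_p)$, and lengthen the horizon if necessary so that $L\ge\log^2r$. Then (R) holds and $\Lambda=r^{o(1)}$. Theorem 5 and Lemma 1 give $r\le r^{1-\epsilon/2+o(1)}$, a contradiction. For the converse, apply Corollary 1 with $K=r^2$ and $E=1$, and discard the surplus targets. ∎

Thus unequal influence helps a lazy network much less than symmetrization suggests. Once $K$ is well above $L$, doubling the number of targets at a fixed horizon and energy requires raising the influence ratio to about its fourth power.

*Remark.* The lazy trees of Theorem 4 have $\log(w_{\max}/w_{\min})\le K+2\Lambda+2$. Also $\kappa\le w_{\max}/w_{\min}$ for every model, and $\rho_{tK}\ge t\rho_K$ for $0<t\le1$. Hence, when $K/\Lambda\to\infty$, Item 1 of Theorem 5 also holds with $\kappa$ replaced by the network-wide centrality ratio of [3].

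## 5 Examples

*A strongly biased path.* Some restriction on $K$ is needed in Item 3 of Theorem 5. The example is similar to those in [6, 12]. Take a path with source $1$ and with all nodes $1,\dots,p$ as targets. Node $i$ gives weight $1-\delta$ to node $\max(i-1,1)$ and weight $\delta=1/(4p^2)$ to node $\min(i+1,p)$. Then $\log\kappa\le2p\log(2p)$.

With $\delta$ replaced by $0$, the matrix $[B,AB,\dots,A^{p-1}B]$ is the triangular matrix of ones. Its singular values are at least $1/2$. Restoring $\delta$ changes each entry by at most $p\delta$, and hence each singular value by at most $1/4$. So $\lambda_p\ge1/16$ for $k_f\ge p$.

Joining $c$ copies shows that, under (R) with $E\ge17$ and $K$ large, $P$ is at least a constant times $cK/\log K$. Consequently, for $E\ge17$ the upper bound in Item 2 of Theorem 5 is always within a factor $O(\ell^2)$ of $P$. We do not determine the exact asymptotics of $P$ when this shift-register effect dominates.

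*Equal weights.* Suppose that each node of a connected, aperiodic, undirected $n$-node graph averages its neighbors equally, as in the example of [1]. Then $w_i$ is proportional to the degree $d_i$, so $\kappa\le n$. Take a real eigenvector with $\max|x_i|=1$ and eigenvalue $\lambda\ne1$. Summing over ordered adjacent pairs,

$$(1\mp\lambda)\sum_id_ix_i^2=\tfrac12\sum_{i\sim j}(x_i\mp x_j)^2\ge\frac1{2n}.$$

The inequality is Cauchy–Schwarz along a walk from a node with $|x_i|=1$. For the upper sign, use a path to a node of opposite sign. For the lower sign, use an odd closed walk of length at most $2n$ that traverses no edge more than twice. Thus $|\lambda|\le1-1/(2n^3)$.

It follows that the Gramian terms with $k\ge k_0=\lceil n^3\log^2n\rceil$ contribute at most $n^{O(1)}e^{-\log^2n}$ on unit vectors orthogonal to $\mathbf 1$. Suppose that $\lambda_p\ge1/E$ at some horizon, with $1\le E\le n^{o(1)}$. Then $W(\mathcal T,k_0)$ has at least $p-1$ eigenvalues above $1/(2E)$. Apply Theorem 2 at horizon $k_0$ with $K=\log n$. The integral computed in Corollary 1 gives

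$$p\le\Big(\frac{16}{\pi^2}-\frac18+o(1)\Big)\,c\log^2n .$$

So in a large equal-weight network, fewer than $1.5\log^2n$ targets per cutset node can be controlled with energy $n^{o(1)}$, however long the horizon. We do not claim that this bound is attained by equal-weight networks.
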